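\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumptionV}{Assumption V}
\newcommand{\R}{\mathbb R}
\newcommand{\Hk}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}

\title[The critical regularization parameter]{The Critical Regularization Parameter of the Stein Variational Gradient Flow on Multimodal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Regularized Stein Variational Gradient Flow joins the Stein flow ($\nu=1$) to the Wasserstein Gradient Flow ($\nu\to0$). We ask how small $\nu$ must be for it to correct the mode weights of a target $e^{-\beta V}$ as fast as the Wasserstein flow does. For the Gaussian kernel in dimension one we find a sharp threshold, $\nu=\beta^{-c_*\beta}$. Below it, the worst-case mixing time obeys the Arrhenius law $e^{(\Delta+o(1))\beta}$, where $\Delta$ is the barrier height. Above it, the mixing time is $\nu\beta^{(c_*+o(1))\beta}$, which exceeds every exponential in $\beta$. The constant $c_*$ is the mass at which the logarithmic equilibrium measure in the external field $V$ closes its last gap between the modes. For the quartic double well, $c_*=2\Delta$. For a class of polynomial potentials in every dimension, we show that super-exponential trapping also occurs from warm starts. All results concern the nonlinear flow, and none uses a source condition.
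\end{abstract}
\maketitle

\noindent\textbf{MSC Subject Classification.} 35Q62, 31A15, 41A10, 82C22.

\noindent\textbf{Keywords.} Stein variational gradient descent, regularization, metastability, Gaussian kernel, equilibrium measure, Fekete points.

\section{Introduction}

Consider the problem of sampling from
\[
\pi(x)=Z^{-1}e^{-\beta V(x)},\qquad x\in\R^d,
\]
where $V$ has several global minimizers and $\beta$ is large. The slow part of this problem is to give each mode its correct weight. The Wasserstein Gradient Flow (WGF) of $\KL(\cdot|\pi)$, which describes the Langevin diffusion \cite{JKO}, does so in the Arrhenius time $e^{(\Delta+o(1))\beta}$, where $\Delta$ is the height of the barrier between the modes \cite{HKS,MSch}.

Stein Variational Gradient Descent \cite{LW} is a deterministic alternative, whose mean-field limit \cite{LLN} is the Stein Variational Gradient Flow (SVGF). He, Balasubramanian, Sriperumbudur and Lu \cite{HBSL} connected the two flows through the Regularized SVGF (R-SVGF),
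\begin{equation}\label{eq:flow}
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\,\big((1-\nu)\mathcal T_{k,\rho_t}+\nu I\big)^{-1}\mathcal T_{k,\rho_t}\nabla\log\frac{\rho_t}{\pi}\Big),\qquad \nu\in(0,1].
\end{equation}
Here $\mathcal T_{k,\rho}$ is the integral operator of a kernel $k$ on $L_2(\rho)$. They bound the distance to the WGF by a power of $\nu$ times a source norm, which is assumed finite along the trajectory. Their experiment uses the Gaussian kernel and a bimodal target, and small values of $\nu$ perform better. This suggests a question: \emph{on a multimodal target, how small must $\nu$ be before the R-SVGF is as fast as the WGF, and how slow is it until then?}

Existing results do not answer this, even for $\nu=1$. Stein discrepancies are known to be insensitive to mode weights \cite{GDVM,WK}. The closest result to ours is that of Wenliang and Kanagawa \cite{WK}: the SVGF velocity at a wrongly weighted Gaussian mixture tends to zero as the modes separate. This does not give a time scale. Duncan, N\"usken and Szpruch \cite{DNS} show that smooth kernels obstruct exponential convergence near equilibrium. Convergence rates are available for rough kernels weighted by the target \cite{CSW}, and locally for Riesz kernels on the torus \cite{CCCF}. The finite-particle theory of the regularized flow \cite{HBBG} again uses a source condition to pass from Stein-type quantities to the Fisher information.

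For the Gaussian kernel, the answer is that no exponentially small $\nu$ suffices. On a bounded set this kernel acts on polynomials one degree at a time, as in the flat limit of kernel interpolation \cite{DF}, and the flow needs a time of about $\nu\,n!$ to enforce the Stein identities of degree $n$. In dimension one, these identities determine the mode weights only when $n$ exceeds $c_*\beta$, for a constant $c_*$ that comes from potential theory.

\subsection{Summary of Contributions}
\begin{enumerate}
\item For $d=1$, we determine the logarithmic asymptotics of the worst-case mixing time of \eqref{eq:flow} on both sides of the threshold $\nu=\beta^{-c_*\beta}$ (Theorem~\ref{thm:main}). In particular, the SVGF itself has mixing time $\beta^{(c_*+o(1))\beta}$.
\item For the lower bound, we build exact stationary measures of the flow from perturbed Fekete points, and densities that stay close to them (Proposition~\ref{prop:trap}). For the upper bound, we build a Lyapunov function with nearly optimal RKHS norm (Proposition~\ref{prop:lyap}).
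\item For a class of polynomial potentials in any dimension, we show that every reweighting of the modes is exponentially close to a density that stays frozen for a time $\beta^{c_1\beta}$ (Theorem~\ref{thm:warm}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} collects the preliminaries and defines $c_*$. Section~\ref{sec:main} states the main theorem and derives it from two propositions, which are proved in Sections~\ref{sec:trap} and~\ref{sec:lyap}. Section~\ref{sec:warm} treats warm starts.

\subsection{Notations}
\begin{itemize}
\item $k(x,y)=e^{-|x-y|^2/2}$, and $\Hk$ is its reproducing kernel Hilbert space (RKHS). The norm and inner product of $\Hk$ and $\Hk^d$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
\item $\A\phi=\nabla\cdot\phi-\beta\nabla V\cdot\phi=\pi^{-1}\nabla\cdot(\pi\phi)$ is the Stein operator.
\item $\rho(f)=\int f\,d\rho$, and $\bar\rho_t=t^{-1}\int_0^t\rho_s\,ds$.
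\item $C$ and $\kappa$ are large and small positive constants, independent of $\beta$, $\nu$ and $\rho_0$, which may change from line to line. We always take $\beta$ sufficiently large.
\end{itemize}

\section{Preliminaries on the Flow and on Equilibrium Measures}\label{sec:prelim}

\subsection{The kernel and the flow}
The functions $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\Hk$ \cite[Section 4.4]{SC}. Hence every $f\in\Hk$ is entire, with $|f(z)|\le\|f\|e^{|\operatorname{Im}z|^2}$, and $\Hk$ embeds continuously in $C_b^j(\R^d)$ for every $j$. Also, $\|f\|^2$ is a constant multiple of $\int|\hat f(\xi)|^2e^{|\xi|^2/2}d\xi$. For $d=1$ this gives
\begin{equation}\label{eq:dilate}
\|f(\cdot/s)\|\le s^{1/2}\|f\|\qquad(s\ge1).
\end{equation}

Throughout, $V$ is smooth and satisfies
\begin{equation}\label{eq:growth}
\min V=0,\qquad V\ge\kappa|x|^2-C,\qquad|\nabla V|+|\nabla^2V|\le C(1+V).
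\end{equation}
If $\rho(V)<\infty$, define $b_\rho\in\Hk^d$ and the positive operator $\mathcal C_\rho$ by $\langle b_\rho,\phi\rangle=\rho(\A\phi)$ and $\langle\mathcal C_\rho\phi,\psi\rangle=\rho(\phi\cdot\psi)$. As in \cite{HBSL}, equation \eqref{eq:flow} is the continuity equation with velocity $v_\rho=(\nu I+(1-\nu)\mathcal C_\rho)^{-1}b_\rho$. Equivalently,
\begin{equation}\label{eq:weak}
\nu\langle v_\rho,\phi\rangle+(1-\nu)\rho(v_\rho\cdot\phi)=\rho(\A\phi)\qquad\text{for all }\phi\in\Hk^d.
\end{equation}
The regularized Stein--Fisher information is $I_\nu(\rho)=\langle b_\rho,v_\rho\rangle\ge\nu\|v_\rho\|^2$. We write $v_t=v_{\rho_t}$. The following version of the well-posedness results in \cite{LLN,HBSL} allows polynomial potentials.

\begin{proposition}\label{prop:wp}
If $\KL(\rho_0|\pi)<\infty$, then $\rho_0(V)\le C(1+\KL(\rho_0|\pi))$. There is a unique $\Phi\in\id+C^1([0,\infty);C_b)$ with $\Phi_0=\id$, $\dot\Phi_t=v_t\circ\Phi_t$ and $\rho_t=(\Phi_t)_\#\rho_0$. Moreover,
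\begin{equation}\label{eq:diss}
\nu\int_0^\infty\|v_t\|^2dt\le\KL(\rho_0|\pi).
\end{equation}
\end{proposition}
\begin{proof}
The first claim is the Donsker--Varadhan inequality applied to $\beta V/2$. By \eqref{eq:growth}, $1+V(x+y)\le e^{C|y|}(1+V(x))$. So for $\rho=(\id+\xi)_\#\rho_0$, the quantities $b_\rho$, $\mathcal C_\rho$ and $v_\rho\circ(\id+\xi)$ are Lipschitz in $\xi$ on bounded subsets of $C_b$. Picard's theorem gives a unique local solution. Each $\Phi_t$ is a diffeomorphism, and a change of variables gives $\frac d{dt}\KL(\rho_t|\pi)=-\rho_t(\A v_t)=-I_\nu(\rho_t)$. Hence $\|\Phi_t-\id\|_\infty^2\le t\,\KL(\rho_0|\pi)/\nu$, the solution is global, and \eqref{eq:diss} holds.
\end{proof}

\subsection{The critical mass}
Until Section~\ref{sec:warm}, $d=1$ and the following holds.

\begin{assumptionV}
$V$ satisfies \eqref{eq:growth} and has finitely many zeros $m_1<\dots<m_q$, where $q\ge2$. Also, $V''(m_j)>0$ for all $j$, and $V''\ge\kappa$ outside $[m_1,m_q]$.
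\end{assumptionV}

We translate so that $m_1<0<m_q$, and put $\Delta=\max_{[m_1,m_q]}V$. The next facts are classical \cite[Sections I.1, I.4, I.5 and II.3]{ST}. They hold for any continuous $V$ with $V\ge\kappa x^2-C$.

\begin{proposition}[\cite{ST}]\label{prop:ST}
Let $c>0$.
\begin{itemize}
\item[(i)] Among positive measures of mass $c$ on $\R$, the energy $\iint\log\frac1{|x-y|}\,d\mu\,d\mu+2\int V\,d\mu$ has a unique minimizer $\mu_c$. Its support is compact.
\item[(ii)] For a constant $\ell_c$, the function $V_c(x)=\ell_c+\int\log|x-y|\,d\mu_c(y)$ is continuous, satisfies $V_c\le V$ on $\R$, and equals $V$ on $\supp\mu_c$.
\item[(iii)] Let $u=\ell+\int\log|\cdot-y|\,d\mu(y)$, where $\ell\in\R$ and $\mu\ge0$ has compact support and mass at most $c$. If $u\le V$ on $\R$, then $u\le V_c$.
\end{itemize}
\end{proposition}

Let $S_c=\{V_c=V\}$, a compact set containing $\supp\mu_c$. By (iii), $0\le V_c\le V_{c'}$ for $c<c'$. Thus $S_c$ contains every $m_j$ and increases with $c$. Note that $V_c''<0$ outside $\supp\mu_c$.

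\begin{definition}[Critical mass]
$c_*=\inf\{c>0:[m_1,m_q]\subset S_c\}$.
\end{definition}

\begin{lemma}\label{lem:cstar}
We have $0<c_*<\infty$. For $c>c_*$, the set $S_c$ is an interval containing $[m_1,m_q]$ in its interior, and $V-V_c$ is convex. Moreover, $V_c$ is then decreasing on $(-\infty,m_1]$ and increasing on $[m_q,\infty)$.
\end{lemma}
\begin{proof}
Take an interval $W$ on which $V\le\Delta/2$. For $x\in[m_1,m_q]$ and $y\in\R$, $\log|x-y|$ exceeds the average of $\log|\cdot-y|$ over $W$ by at most $C$. So $V_c\le\Delta/2+Cc$ on $[m_1,m_q]$, which gives $c_*>0$.

The polynomials $p_N(x)=\prod_{j\le N}(1-x^2/j^2)$ satisfy $|p_N|\le e^{4|x|}$, and $(-\log p_N)''\ge2$ on $(-1,1)$. They converge locally uniformly to the normalized sinc function, whose modulus is below $1/2$ outside $(-1,1)$. Take $A$ large and then $N$ large. For each $s\in[m_1-1,m_q+1]$, the function $V-A\log|p_N(\cdot-s)|$ then has a unique global minimizer, which lies in $(s-1,s+1)$. This point depends continuously on $s$, and it belongs to $S_{2AN}$ by (iii). Hence $c_*\le2AN$.

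Let $c>c_*$. The function $V-V_c$ is positive and convex on each component of $\R\setminus S_c$, and vanishes at the finite endpoints. So no component is bounded, and $V-V_c$ is convex on $\R$. To the right of $S_c$ we have $V_c'(x)=\int(x-y)^{-1}d\mu_c(y)\ge c/(x-\min S_c)$. This gives the monotonicity. It also excludes $\max S_c=m_q$, because $0\le V_c\le V=O((x-m_q)^2)$ near $m_q$. The left side is treated in the same way.
\end{proof}

\section{The Mixing Time in Dimension One}\label{sec:main}

Fix wells $W_j=(m_j-r_0,m_j+r_0)$, with $3r_0<\min_j(m_{j+1}-m_j)$ and $V\le\Delta/2$ on each $W_j$. By Laplace's method, the weights $\pi(W_j)$ have positive limits that sum to one. Fix $\delta>0$ smaller than all these limits. Define the mixing time
\[
\tau(\beta,\nu)=\sup_{\KL(\rho_0|\pi)\le\beta^3}\ \sup\Big\{t>0:\ \max_j|\bar\rho_t(W_j)-\pi(W_j)|>\delta\Big\}.
\]
Some restriction on $\rho_0$ is necessary, since the flow cannot split an atom. The proofs are unchanged if $\beta^3$ is replaced by any larger bound of size $e^{o(\beta)}$.

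\begin{theorem}[Critical regularization parameter]\label{thm:main}
Suppose that Assumption V holds, and let $\nu=\nu_\beta\in(0,1]$ satisfy $\frac{\log(1/\nu)}{\beta\log\beta}\to a\in[0,\infty]$ as $\beta\to\infty$.
\begin{itemize}
\item[(i)] If $a<c_*$, then $\displaystyle\frac{\log\tau(\beta,\nu)}{\beta\log\beta}\to c_*-a$.
\item[(ii)] If $a>c_*$, then $\displaystyle\frac{\log\tau(\beta,\nu)}{\beta}\to\Delta$.
\end{itemize}
\end{theorem}

\begin{remark}
The case $a=0$ includes the SVGF and every choice $\nu\ge e^{-C\beta}$. The theorem holds with the same constants for any fixed bandwidth $\sigma$. Indeed, the substitution $x\mapsto x/\sigma$ rescales time by $\sigma^2$ and changes neither $\Delta$ nor $c_*$.
\end{remark}

\begin{remark}[The quartic double well]
Let $V=\Delta(x^2-1)^2$. For $c\le2\Delta$, the measure $\mu_c$ has density proportional to $|x|(c/2-V)_+^{1/2}$, and $S_c=\{V\le c/2\}$. Thus $c_*=2\Delta$. The SVGF needs time $\beta^{(2\Delta+o(1))\beta}$, against $e^{(\Delta+o(1))\beta}$ for the WGF. The law $\mu_c/c$ is the limiting spectrum of Hermitian matrices of size $c\beta/2$ with density proportional to $e^{-\beta\operatorname{tr}V}$. So $c_*$ is the well-known point at which the two cuts of this matrix model merge \cite{BI}.
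\end{remark}

\begin{remark}[Scope]
The upper bounds concern the time average $\bar\rho_t$, as do the convergence statements in \cite[Theorem 2]{HBSL} and \cite{HBBG}. The lower bounds hold for $\rho_t$ as well. The initial densities attaining (i) are nearly atomic and finely tuned, and we do not claim that typical densities have the same exponent. Theorem~\ref{thm:warm} shows that super-exponential trapping also occurs when $\rho_0/\pi$ is bounded.
\end{remark}

Theorem~\ref{thm:main} rests on the following two results.

\begin{proposition}[Trapped densities]\label{prop:trap}
Let $a<c<c_*$. There are densities $\rho_0$ with $\KL(\rho_0|\pi)\le\beta^3$ such that $\sup_{t\le T}\rho_t(W_q)\to0$, where $T=\nu\beta^{c\beta}e^{-C\beta}$.
\end{proposition}

\begin{proposition}[A Lyapunov function]\label{prop:lyap}
Let $c>c_*$, $\Delta'>\Delta$, $\epsilon>0$ and $f\in C_c^\infty(\R)$. There is a smooth $G\ge0$, vanishing at a point of $[m_1-1,m_q+1]$, such that $\phi=-G'$ satisfies $\|\phi\|^2\le\beta^{c\beta}$ and
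\begin{equation}\label{eq:lyap}
\A\phi\ge f-\pi(f)-\epsilon+e^{-\beta\Delta'}G\qquad\text{on }\R.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bounds.} Take $G$ and $\phi$ from Proposition~\ref{prop:lyap}. Put $Y(t)=(1-\nu)\rho_t(G)\ge0$ and $E(t)=\nu\|v_t\|\|\phi\|$. Since $Y'=-(1-\nu)\rho_t(v_t\phi)$, equations \eqref{eq:weak}, \eqref{eq:lyap} and \eqref{eq:diss} give
\begin{equation}\label{eq:ode}
Y'+e^{-\beta\Delta'}Y+\rho_t(f)-\pi(f)\le\epsilon+E,\qquad\int_0^tE\le\big(\nu t\beta^{3+c\beta}\big)^{1/2}.
\end{equation}
We have $G\le\|\phi\|(C+|x|)$, so $Y(0)\le e^{\beta^2}$ by Proposition~\ref{prop:wp}. At $t_1=\beta^2e^{\beta\Delta'}$, Gronwall's inequality gives $Y(t_1)\le Ce^{\beta\Delta'}+\int_0^{t_1}E$. Integrate \eqref{eq:ode} from $t_1$ to $t$, and use the boundedness of $f$ before $t_1$. For every $t>0$, we obtain
\[
\bar\rho_t(f)-\pi(f)\le\epsilon+\frac{C\beta^2e^{\beta\Delta'}}t+\Big(\frac{\nu\beta^{3+c\beta}}t\Big)^{1/2}.
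\]
Apply this with $\epsilon=\delta/(8q)$ and $f=-f_j$, where $0\le f_j\le1_{W_j}$ and $f_j=1$ near $m_j$. Once the last two terms are below $\epsilon$, we get $\bar\rho_t(W_j)\ge\pi(W_j)-\delta/(2q)$ for every $j$. Since $\sum_j\pi(W_j)\to1$, all the errors are then at most $\delta$. Hence
\[
\tau\le C\beta^2e^{\beta\Delta'}+C\nu\beta^{3+c\beta}.
\]
Letting $c\downarrow c_*$ and $\Delta'\downarrow\Delta$ proves both upper bounds.

\textbf{Lower bounds.} For (i), let $c\uparrow c_*$ in Proposition~\ref{prop:trap}. For (ii), use Proposition~\ref{prop:lyap} with $c\in(c_*,a)$ and with $f(x)=x$ near $[m_1,m_q]$. Integrating \eqref{eq:lyap} against $\pi$ over $(-\infty,x)$ and over $(x,\infty)$ gives
\[
\Big|\phi(x)\pi(x)-\int_{-\infty}^x(f-\pi(f))\,d\pi\Big|\le\epsilon.
\]
Thus $|\phi|\le C/\pi$. If $\epsilon$ is small, we also get $\phi\le-\kappa/\pi$ on $[m_1+r_0,m_q-r_0]$. Integrating $G'=-\phi$ from $m_1+r_0$ shows that $G\ge e^{(\Delta-o(1))\beta}$ on $W_q$.

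Let $\rho_0$ be uniform on an interval of length $e^{-\beta^2}$ containing a zero of $G$ in $[m_1-1,m_q+1]$. Then $\KL(\rho_0|\pi)\le\beta^3$ and $Y(0)\le1$. Since $c<a$, \eqref{eq:ode} gives $\rho_t(G)\le C(1+t)$. Therefore $\rho_t(W_q)\le(1+t)e^{-(\Delta-o(1))\beta}$, which proves the lower bound.
\end{proof}

\section{Stationary Atomic Measures and Trapped Densities}\label{sec:trap}

In this section we prove Proposition~\ref{prop:trap}. Fix $c\in(a,c_*)$ and let $M=\lfloor c\beta/2\rfloor$. For $x_1<\dots<x_M$, write
\[
\omega(y)=\prod_j(y-x_j),\qquad F_i(x)=\sum_{j\ne i}\frac2{x_i-x_j}-\beta V'(x_i).
\]
The starting point is the electrostatic description of Gaussian quadrature nodes due to Stieltjes \cite[Section 6.7]{Sz}. If $F(x)=0$, summing the residues of $p/\omega^2$ shows that $\sum_i\omega'(x_i)^{-2}\A p(x_i)=0$ for all polynomials $p$ of degree at most $2M-2$. We need such an identity for kernel translates, and this perturbs the equations by a bounded amount. Let $\Omega_R=\{-R\le x_1<\dots<x_M\le R\}$.

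\begin{lemma}\label{lem:fekete}
There is $R$, independent of $\beta$, with the following property. For every continuous $\gamma:\Omega_R\to[-2R,2R]^M$, the system $F(x)=\gamma(x)$ has a solution satisfying
\begin{equation}\label{eq:weights}
\sum_{x_i\ge m_q-2r_0}\omega'(x_i)^{-2}\le e^{-\kappa\beta}\sum_i\omega'(x_i)^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1 (Tilting inside a gap).} Since $c<c_*$, there are $\eta>0$ and an interval $[z_1,z_2]\subset(m_1,m_q)$ on which $V-V_c\ge2\eta$. Let $\tilde V=V+\eta\chi$, where the smooth function $\chi$ increases from $0$ on $(-\infty,z_1]$ to $1$ on $[z_2,\infty)$. Denote the objects of Proposition~\ref{prop:ST} for $\tilde V$ by $\tilde\mu$, $\tilde\ell$ and $\tilde V_c$, and put $\tilde S=\{\tilde V_c=\tilde V\}$. Part (iii) gives $0\le\tilde V_c\le V_c+\eta$, so $\tilde S$ avoids $[z_1,z_2]$. Choose $R$ with $\tilde S\cup[m_1,m_q]\subset(-R,R)$.

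Since $\tilde V_c''<0$ outside $\supp\tilde\mu$, every zero of $\tilde V_c$ lies in $\supp\tilde\mu$ and is a zero of $\tilde V$. As $0\le\tilde V_c(m_1)\le\tilde V(m_1)=0$, it follows that
\begin{equation}\label{eq:tilt}
m_1\in\supp\tilde\mu,\qquad\tilde V_c(m_1)=0,\qquad\min_{[m_q-2r_0,R]}\tilde V_c>0.
\end{equation}

\textbf{Step 2 (Two ordered configurations).} Let $M_1=\lfloor M\tilde\mu([-R,z_1])/c\rfloor$. Consider the configurations in $\Omega_R$ with $M_1$ points in $[-R,z_1]$ and the others in $[z_2,R]$. Among them, let $x^\pm$ minimize
\[
\mathcal E(x)\mp2R\sum_ix_i,\qquad\text{where}\quad\mathcal E(x)=\beta\sum_i\tilde V(x_i)-2\sum_{i<j}\log(x_j-x_i).
\]
Convexity of $-\log$ gives $\mathcal E(x^+\wedge x^-)+\mathcal E(x^+\vee x^-)\le\mathcal E(x^+)+\mathcal E(x^-)$. As in \cite{Top}, compare $x^-$ with $x^+\wedge x^-$ and $x^+$ with $x^+\vee x^-$, and add the two inequalities. This gives $\sum_i(x_i^--x_i^+)_+\le0$, that is, $x^-\le x^+$.

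The measures $\frac2\beta\sum_i\delta_{x_i^\pm}$ converge weakly to $\tilde\mu$, by the usual argument for Fekete points. To see this, draw the points on each side independently from the normalized restriction of $\tilde\mu$. Comparison with this configuration shows that $\limsup4\beta^{-2}\mathcal E(x^\pm)$ is at most the energy of $\tilde\mu$. Truncating the logarithm shows that the energy of any weak limit obeys the same bound, and uniqueness identifies the limit.

Each $x_i^\pm$ maximizes, on its own side, the function
\[
y\mapsto\tilde\ell+\frac2\beta\sum_{j\ne i}\log|y-x_j^\pm|-\tilde V(y)\pm\frac{2Ry}\beta.
\]
Its averages over fixed intervals converge to those of $\tilde V_c-\tilde V$. Its upper limit along any sequence $y_\beta\to y$ is at most $(\tilde V_c-\tilde V)(y)$. Every occupied side meets $\tilde S$, so the maximum is at least $-o(1)$. Hence all limit points of the $x_i^\pm$ lie in $\tilde S$. The constraints are therefore inactive, and $F_i(x^\pm)=\mp2R$ for all $i$.

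\textbf{Step 3 (A solution in between).} If $s=x_{i+1}-x_i$ is the smallest gap of $x\in\Omega_R$, then
\[
F_{i+1}(x)-F_i(x)\ge\frac4s-\frac4s\sum_{l=1}^{M-1}\frac1{l(l+1)}-C\beta s=\frac4{sM}-C\beta s.
\]
This exceeds $4R$ when $s\le s_0:=\kappa/\beta$. So the polytope
\[
\mathcal K=\{x:\ x^-\le x\le x^+,\ x_{i+1}-x_i\ge s_0\text{ for all }i\}
\]
contains $x^\pm$, and $F-\gamma$ points inward on the faces $x_{i+1}-x_i=s_0$. The function $F_i$ is increasing in $x_j$ for $j\ne i$. Hence $F_i-\gamma_i\le0$ on the face $x_i=x_i^+$, and $F_i-\gamma_i\ge0$ on the face $x_i=x_i^-$. Thus $F-\gamma$ lies in the tangent cone of $\mathcal K$ at every point. By Brouwer's theorem, $x\mapsto\operatorname{proj}_{\mathcal K}(x+F(x)-\gamma(x))$ has a fixed point. There $F-\gamma$ also lies in the normal cone, so it vanishes.

For this solution, $x^-\le x\le x^+$ implies $\frac2\beta\sum_i\delta_{x_i}\to\tilde\mu$. The gaps are at least $\kappa/\beta$, so truncating the logarithm at distance $r$ changes $\frac2\beta\sum_{j\ne i}\log|x_i-x_j|$ by $O(r)$. Consequently,
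\[
\omega'(x_i)^{-2}=\exp\big(-\beta(\tilde V_c(x_i)-\tilde\ell+o(1))\big)\qquad\text{uniformly in }i.
\]
Now \eqref{eq:weights} follows from \eqref{eq:tilt}.
\end{proof}

\begin{lemma}\label{lem:atomic}
There is a probability measure $\rho_*=\sum_{i\le M}w_i\delta_{x_i}$, with $x\in\Omega_R$, such that $\rho_*([m_q-2r_0,\infty))\le e^{-\kappa\beta}$ and, for every $\nu\in(0,1]$ and every $i$,
\[
v_{\rho_*}(x_i)=0,\qquad|v_{\rho_*}'(x_i)|\le\nu^{-1}e^{C\beta}\beta^{-c\beta}.
\]
\end{lemma}
\begin{proof}
Given $x\in\Omega_R$, let $y_1<\dots<y_n$, with $n=2M-1$, be the points $x_i$ together with the midpoints between neighbors. Let $\mathcal U$ be the span of the functions $z\mapsto e^{y_lz}$.

We first record a variation-diminishing property (cf.\ \cite{Kar}). If $0\ne\varphi\in\mathcal U$ has real zeros $\zeta_1,\dots,\zeta_{n-1}$, counted with multiplicity, then
\begin{equation}\label{eq:factor}
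\varphi(z)=h(z)\prod_l(z-\zeta_l),\qquad\text{where }h\ne0\text{ and }|h'/h|\le R\text{ on }\R.
\end{equation}
Indeed, let $\sigma$ be a signed measure on $[-R,R]$ with at most $r$ sign changes, and suppose that $\int e^{\zeta y}d\sigma=0$. Put $N(y)=\int_{[-R,y]}e^{\zeta s}d\sigma(s)$. Then
\[
\int e^{zy}d\sigma(y)=-(z-\zeta)\int e^{zy}e^{-\zeta y}N(y)\,dy.
\]
The function $N$ starts and ends at zero and has at most $r+1$ monotone pieces, so it has at most $r-1$ sign changes. We start with $r=n-1$. After $n-1$ divisions the measure has one sign, which proves \eqref{eq:factor}.

Since $\dim\mathcal U<2M$, there is a nontrivial relation
\begin{equation}\label{eq:relation}
\sum_i\big(u_i\varphi'(x_i)-a_i\varphi(x_i)\big)=0\qquad\text{for all }\varphi\in\mathcal U.
\end{equation}
Insert the element of $\mathcal U$ with double zeros at all $x_j$, $j\ne i$. By \eqref{eq:factor}, it is unique up to a scalar, and
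\[
a_i=u_i\Big(\sum_{j\ne i}\frac2{x_i-x_j}+\theta_i(x)\Big),\qquad|\theta_i(x)|\le R,
\]
where $\theta_i=(h'/h)(x_i)$. Uniqueness makes $\theta_i$ continuous on $\Omega_R$. Next insert the element with simple zeros at $x_i,x_j$ and double zeros at the other points. For its factor $h$, we get $u_i\omega'(x_i)^2h(x_i)=u_j\omega'(x_j)^2h(x_j)$. So we may normalize the relation to have $e^{-2R^2}\le u_i\omega'(x_i)^2\le e^{2R^2}$ for all $i$.

Now choose $x$ by Lemma~\ref{lem:fekete} with $\gamma_i=x_i-\theta_i$. Then $a_i=u_i(\beta V'(x_i)+x_i)$. Take $w_i$ proportional to $u_ie^{x_i^2/2}$. The bound on the mass follows from \eqref{eq:weights}. Moreover,
\[
H(y):=e^{y^2/2}b_{\rho_*}(y)=\sum_iw_ie^{-x_i^2/2}\big(y-x_i-\beta V'(x_i)\big)e^{x_iy}
\]
vanishes at $y_1,\dots,y_n$, by \eqref{eq:relation}. In particular $b_{\rho_*}$ vanishes on the atoms, so $\mathcal C_{\rho_*}b_{\rho_*}=0$ and $v_{\rho_*}=b_{\rho_*}/\nu$. On $[-R,R]$ we have $|H^{(n)}|\le e^{C\beta}$, and $H'$ has $n-1$ zeros there. Hence
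\[
|b_{\rho_*}'(x_i)|\le|H'(x_i)|\le\frac{(2R)^{n-1}e^{C\beta}}{(n-1)!}\le e^{C\beta}\beta^{-c\beta}.\qedhere
\]
\end{proof}

It remains to replace each atom by a narrow cluster. The widths change slowly, by Lemma~\ref{lem:atomic}. The positions might be unstable, so we select them through a boundary value problem in time.

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Choose the constant in $T$ so that $|v_{\rho_*}'(x_i)|\le1/(4T)$. Since $a<c$, both $T$ and $1/\nu$ lie in $[1,\beta^{C\beta}]$. For continuous $X_1,\dots,X_M:[0,1]\to[-R-1,R+1]$, let $\rho^X=\sum_iw_i(X_i)_\#\mathrm{Leb}$ and $v^X=v_{\rho^X}$. In the supremum norm on $X$, the first two derivatives of $b_{\rho^X}$ and $\mathcal C_{\rho^X}$ are $O(\beta)$ and $O(1)$ respectively. So $(X,y)\mapsto v^X(y)$ and its first two derivatives are bounded by $\Lambda=C\beta\nu^{-3}$.

Let $A$ be the Jacobian at $0$ of the map $\R^M\ni\xi\mapsto(v^{x+\xi}(x_i+\xi_i))_i$, which vanishes at $0$. We claim that $\frac d{dt}-A$ has a linear right inverse $\mathcal R$ on $C([0,T];\R^M)$ with operator norm at most $e^{C\beta^2\log\beta}$. Put $A$ in upper triangular form $\tilde A$ by a unitary change of basis, and solve $\dot z=\tilde Az+g$ from the last coordinate to the first. Impose $z_j(0)=0$ if $\operatorname{Re}\tilde A_{jj}\le0$, and $z_j(T)=0$ otherwise. Then
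\[
\|z_j\|_\infty\le T\Big(\|g_j\|_\infty+CM\Lambda\sum_{l>j}\|z_l\|_\infty\Big).
\]
Iterating $M$ times, changing the basis back and taking real parts proves the claim.

Let $r=e^{-\beta^3/3}$. Consider the closed convex set of continuous pairs $(\xi_i(t),\zeta_i(t,s))_{i\le M}$, with $t\in[0,T]$ and $s\in[0,1]$, such that
\[
|\xi_i(t)|\le r,\qquad\zeta_i(t,0)=0,\qquad\operatorname{Lip}\zeta_i(t,\cdot)\le2r^2.
\]
Put $X_i(t,s)=x_i+\xi_i(t)+\zeta_i(t,s)$, and define
\begin{align*}
\hat\xi&=\mathcal R\big[(v^{X(t)}(x_i+\xi_i(t)))_i-A\xi(t)\big],\\
\hat\zeta_i(t,s)&=r^2s+\int_0^t\big[v^{X(t')}(X_i(t',s))-v^{X(t')}(X_i(t',0))\big]\,dt'.
\end{align*}
By Taylor's formula the argument of $\mathcal R$ is $O(\Lambda r^2)$, so $|\hat\xi_i|\le r$. Within distance $2r$ of $x_i$ we have $|(v^X)'|\le1/(4T)+C\Lambda r\le1/(2T)$, so $\operatorname{Lip}\hat\zeta_i(t,\cdot)\le2r^2$. The map $(\xi,\zeta)\mapsto(\hat\xi,\hat\zeta)$ is continuous, and its image is equi-Lipschitz in $(t,s)$. By Schauder's theorem it has a fixed point.

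At the fixed point, $\partial_tX_i=v^X(X_i)$, so $\rho_t=\rho^{X(t)}$ is the flow started at $\rho_0$. The density of $\rho_0$ is at most $r^{-2}$, which gives $\KL(\rho_0|\pi)\le\frac23\beta^3+C\beta\le\beta^3$. Finally, $|X_i-x_i|\le2r$, so $\rho_t(W_q)\le\rho_*([m_q-2r_0,\infty))\le e^{-\kappa\beta}$ for $t\le T$.
\end{proof}

\section{A Lyapunov Function in the Gaussian RKHS}\label{sec:lyap}

In this section we prove Proposition~\ref{prop:lyap}. The guiding fact is that weighted polynomials $pe^{-\beta V}$ of degree $c\beta$ can approximate general functions in the interior of $S_c$, and are small outside it \cite{MSaff,Tot}. We need a one-sided approximation of the derivative on the whole line, and we construct it from peaked polynomials.

\begin{lemma}\label{lem:peaks}
Let $c_0>c_*$, $g=V-V_{c_0}$ and $\eta>0$. Let $K_0$ be a compact interval in the interior of $S_{c_0}$, and let $K_0\subset[-R+1,R-1]$. There are an integer $L$ and polynomials $Q_y$, $y\in K_0$, of degree at most $(c_0+\eta)L$ and positive on $[-R,R]$, with the following properties. The functions $\psi_y=V-L^{-1}\log Q_y$ are bounded in every $C^j([-R,R])$, uniformly in $y$, and
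\[
\psi_y(y)=\psi_y'(y)=0,\qquad\psi_y''\ge\kappa\quad\text{and}\quad|\psi_y-g|\le\eta\quad\text{on }[-R,R].
\]
\end{lemma}
\begin{proof}
Take a rational $\theta\in(0,\eta/3)$ and put $\varepsilon=\theta/(9R^2)$. We first find a positive polynomial $Q$ of degree at most $c_0L$ such that $\psi=V-L^{-1}\log Q$ satisfies
\begin{equation}\label{eq:psi}
|\psi-g|<\varepsilon\ \text{ and }\ \psi''>-\varepsilon\ \text{ on }[-R,R],\qquad|\psi'|<\varepsilon\ \text{ on }K_0.
\end{equation}
By Lemma~\ref{lem:cstar}, $g$ is convex and vanishes near $K_0$. So $V-V_{c_0}*\varrho=g*\varrho+(V-V*\varrho)$ satisfies \eqref{eq:psi} for a sufficiently narrow mollifier $\varrho$. Up to the constant $\ell_{c_0}$, the function $V_{c_0}*\varrho$ is the potential of a smooth density of mass $c_0$. Replace its kernel $\log|x-y|$ by $\frac12\log((x-y)^2+s^2)$, with $s$ small. Then replace the density by a weakly close measure $\frac2L\sum_{l\le c_0L/2}\delta_{y_l}$ on the same support. Both changes are arbitrarily small in $C^2([-R,R])$. Hence $Q=e^{L\ell_{c_0}}\prod_l((x-y_l)^2+s^2)$ works. We may take $\theta L$ to be an integer.

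For $|x|,|z|\le R$, the function $h_z(x)=-\log(1-(x-z)^2/(9R^2))$ satisfies $0\le h_z\le1$ and $\theta h_z''\ge2\varepsilon$. Given $y\in K_0$, there is therefore $z\in[y-1,y+1]$ with $\theta h_z'(y)=-\psi'(y)$. Let $Q_y$ be the multiple of $Q(x)(9R^2-(x-z)^2)^{\theta L}$ for which $\psi_y(y)=0$. Then $\psi_y=\psi+\theta h_z+\text{const}$ has all the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
\textbf{Step 1 (Constants).} Fix $c_0\in(c_*,c)$. Choose $K_0=[e_-,e_+]$ in the interior of $S_{c_0}\cap[m_1-1,m_q+1]$, with $e_-<m_1$, $e_+>m_q$ and $V(e_\pm)<\Delta$. Choose $\eta>0$ with $3\eta<\min\{V(e_-),V(e_+),c-c_0\}$. Let $n$ be the least odd integer above $(c_0+3\eta)\beta$. Take $R_0\ge1+\max|e_\pm|$ such that $xV'(x)\ge2c+\kappa x^2$ for $|x|\ge R_0$.

By Chebyshev's growth bound and Cauchy's estimates, there is $C_0$ with the following property. If a polynomial of degree at most $c\beta$ is bounded by $e^{(\Delta+1)\beta}$ on $K_0$, then the absolute values of its coefficients sum to at most $e^{C_0\beta}$. Fix $R$ with $R^\eta\ge e^{C_0+2}(2R_0)^c$, and apply Lemma~\ref{lem:peaks}.

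\textbf{Step 2 (A positive weighted polynomial).} Let $K_j$ be the closed $j\beta^{-1/2}$-neighborhood of $K_0$, for $j=1,2$. Define
\[
B(x)=\sum_yQ_y(x)^{\lfloor\beta/L\rfloor}e^{-\beta V(x)-x^2/2},
\]
where $y$ runs over $\lceil\beta\rceil$ equally spaced points of $K_0$, including its endpoints. On $[-R,R]$ each term equals $e^{-\beta\psi_y+r_y}$, with $r_y$ uniformly bounded in every $C^j$. The following bounds result:
\begin{itemize}
\item[(a)] On $[-R,R]$: $B\le C\beta$, $|B'|\le C\beta B$, and $\kappa e^{-\eta\beta}\le Be^{\beta g}\le C\beta e^{\eta\beta}$.
\item[(b)] On $[-R,R]\setminus K_1$: $B$ decreases away from $K_1$, and $|B'|\ge B$.
\item[(c)] On $K_2$: $B\ge\kappa$, and $|B^{(j)}|\le C_j\beta^{2j/3}B$ for every $j$.
\end{itemize}
For (b), use $\beta|\psi_y'|\ge\kappa\beta^{1/2}$. For (c), the nearest $y$ gives the lower bound. Each term with $|x-y|\le\beta^{-1/3}$ satisfies the derivative bound by itself. The other terms have $j$-th derivatives of size $O(\beta^je^{-\kappa\beta^{1/3}})$.

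\textbf{Step 3 (The bounded region).} Fix a smooth cutoff $\chi$, supported in $K_0$ and equal to $1$ near $[m_1,m_q]$. Take a cutoff $\vartheta$ with values in $[0,1]$, supported in $K_2$ and equal to $1$ near $K_1$, with $|\vartheta^{(j)}|\le C_j\beta^{j/2}$. Write $K_2=[k_-,k_+]$, and define on $[-R,R]$
\[
J_0(x)=\beta^{-3}B(k_-)+\int_{k_-}^x\Big[\beta^{-3}\big(\vartheta+(1-\vartheta)|B'|\big)+(f-A)\chi\pi\Big].
\]
The constant $A$ is chosen so that $J_0(k_+)=-\beta^{-3}B(k_+)$. By (a), $A=\pi(f)+O(1/\beta)$.

By (b), $J_0/B$ equals $\beta^{-3}$ to the left of $K_2$ and $-\beta^{-3}$ to its right. On $[-R,R]$ we have $V'^2\le CV$, and hence $|\pi^{(j)}|\le C_j\beta^{(j+1)/2}$. Together with (c), this gives $|(J_0/B)^{(j)}|\le C_j\beta^{2j/3}$ for every $j$. By Jackson's theorem, there is a polynomial $P$ of degree at most $\beta^{3/4}$ with $\|P-J_0/B\|_{C^1([-R,R])}\le\beta^{-10}$.

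Put $\phi_1=BP/\pi$, so that $\A\phi_1=(BP)'/\pi$. On $[-R,R]$ we have $|(BP)'-J_0'|\le C\beta^{-9}B$. On $K_2$, the first term of $J_0'$ is at least $\kappa\beta^{-3}$. It absorbs this error and the exponentially small term $(f-A)(1-\chi)\pi$. Outside $K_2$ we use (a), (b) and $Z\asymp\beta^{-1/2}$. We obtain
\begin{align*}
&\A\phi_1\ge f-\pi(f)-C/\beta,\qquad|\phi_1|\le e^{\beta\Delta}&&\text{on }K_2,\\
&\A\phi_1\ge\beta^{-5}e^{\beta(V_{c_0}-\eta)},\qquad|\phi_1|\le e^{\beta(V_{c_0}+\eta)},\qquad x\phi_1<0&&\text{on }[-R,R]\setminus K_2.
\end{align*}
Let $G_1(x)$ be $1$ plus the integral of $|\phi_1|$ over the smallest interval containing $K_2$ and $x$. Outside $K_0$, the function $V_{c_0}$ is at least $3\eta$ and increases outward. Since $2\eta<\Delta<\Delta'$, the last two displays give
\begin{equation}\label{eq:inner}
\A\phi_1\ge f-\pi(f)-\epsilon/2+e^{-\beta\Delta'}G_1\qquad\text{on }[-R,R].
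\end{equation}
Moreover, $\phi_1=pe^{-x^2/2}$ for a polynomial $p$ of degree at most $(c_0+2\eta)\beta$, which is bounded by $e^{(\Delta+1)\beta}$ on $K_0$. By the choices of $C_0$ and $R$,
\begin{equation}\label{eq:p}
\|\phi_1\|^2\le e^{2C_0\beta}n!,\qquad|p(x)|+|p'(x)|\le e^{-\beta}\Big(\frac{|x|\vee R}{2R_0}\Big)^n.
\end{equation}

\textbf{Step 4 (The tails).} Define the odd functions
\[
h(x)=\Big(\frac x{2R_0}\Big)^ne^{-x^2/2},\qquad\lambda(x)=\int_1^\infty s^{-7/4}h(x/s)\,ds.
\]
By \eqref{eq:dilate}, $\|\lambda\|\le4\|h\|\le4\sqrt{n!}$. For $x>0$ we have $xh'\le nh$, $h(x/s)\ge s^{-n}h(x)$, and $\lambda(x)=x^{-3/4}\int_0^xy^{-1/4}h(y)\,dy$. Therefore
\begin{equation}\label{eq:lambda}
x\lambda'\le n\lambda,\qquad h\le(n+1)\lambda,\qquad\int_0^xh\le x\lambda,\qquad G_2(x):=\int_0^x\lambda\le4x\lambda.
\end{equation}
For $|x|\ge R_0$ this gives $-\A\lambda\ge\frac\beta2V'\lambda\ge\kappa\beta x\lambda$. For $|x|\le R_0$, both $\lambda$ and $\A\lambda$ are $O(\beta2^{-n})$. In particular, $-\A\lambda\ge G_2-\epsilon/2$ on $\R$.

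Set $\phi=\phi_1-\lambda$. Then $\|\phi\|^2\le e^{C\beta}n!\le\beta^{c\beta}$. By Step 3, \eqref{eq:p} and \eqref{eq:lambda}, $x\phi(x)<0$ outside $K_2$. So $-\phi$ has a primitive $G\ge0$ that vanishes at a point of $K_2$, and $G\le G_1+G_2$. Together with \eqref{eq:inner}, this proves \eqref{eq:lyap} on $[-R,R]$.

For $|x|\ge R$, \eqref{eq:p} and \eqref{eq:lambda} give $|\A\phi_1|\le C\beta^2e^{-\beta}V'\lambda$, so $\A\phi\ge\kappa\beta x\lambda$. Since $\int_0^Rh\ge\kappa n^{-1}(R/2R_0)^n$, they also give $1\le G_1(x)\le\int_0^{|x|}h\le x\lambda$. The right side of \eqref{eq:lyap} is thus at most $Cx\lambda$, and \eqref{eq:lyap} holds there too.
\end{proof}

\section{Warm Starts in Any Dimension}\label{sec:warm}

We now let $d\ge1$ and consider polynomial potentials
\[
V(x)=\sum_{i=1}^dx_i^{2l}+V_0(x),\qquad\deg V_0<2l,\qquad\min V=0.
\]
These satisfy \eqref{eq:growth}. They include $(x^2-1)^2$ and the lattice $\varphi^4$ models. The function $u$ below is constant near each mode, so it describes an arbitrary positive reweighting.

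\begin{theorem}[Trapping from a warm start]\label{thm:warm}
Let $u>0$ be smooth, and let $\nabla u$ have compact support disjoint from $\{V=0\}$. There are $c_1>0$ and smooth functions $u_\beta$, with $\|u_\beta-u\|_\infty\le e^{-c_1\beta}$, such that the following holds for all large $\beta$. For every $\nu\in[\beta^{-c_1\beta},1]$, the flow started at $\rho_0=u_\beta\pi/\pi(u_\beta)$ satisfies
\[
\|\Phi_t-\id\|_\infty\le\beta^{-c_1\beta}\qquad\text{for all }t\le\beta^{c_1\beta}.
\]
\end{theorem}

The proof uses a division estimate. Its algebraic part is a standard computation of twisted de Rham cohomology; see, for example, \cite{JF}. Let $\mathcal P_N$ denote the polynomials of degree at most $N$, and put $|f|_R=\sum_\alpha|f_\alpha|R^{|\alpha|}$ for $f=\sum_\alpha f_\alpha x^\alpha$.

\begin{lemma}\label{lem:division}
Let $R$ be sufficiently large, depending only on $V$, and let $N\le\beta$. If $f\in\mathcal P_N$ is the image under $\A$ of a polynomial field, then $f=\A\psi$ for a polynomial field with $\sum_i|\psi_i|_R\le|f|_R$.
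\end{lemma}
\begin{proof}
The operators $D_i=(\partial_iV-\beta^{-1}\partial_i)/(2l)=x_i^{2l-1}+E_i$ commute, and $\A\psi=-2l\beta\sum_iD_i\psi_i$. Let $\mathcal M$ be the span of the monomials $x^\gamma$ with all $\gamma_i\le2l-2$. The polynomials $D^\alpha x^\gamma$ have top-degree parts $x^{(2l-1)\alpha+\gamma}$, so they form a basis. Those with $\alpha\ne0$ span the image of $\A$. Hence this image meets $\mathcal M$ only in $0$.

Sorting monomials gives linear maps with $g=\sum_ix_i^{2l-1}S_ig+\Pi g$, where $\Pi g\in\mathcal M$ and $\sum_i|S_ig|_R\le R^{1-2l}|g|_R$. The operator $E=\sum_iE_iS_i$ maps $\mathcal P_N$ to itself with norm at most $C/R\le1/2$. For $g=(I+E)^{-1}f$ we get $f=\sum_iD_iS_ig+\Pi g$, and so $\Pi g=0$. Take $\psi_i=-S_ig/(2l\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
\textbf{Step 1 (Exact Stein identities).} Choose $\eta>0$ with $V\ge4\eta$ on $\supp\nabla u$, and a smooth bump $\chi\ge0$ supported in $\{V<\eta\}$. Enlarge $R$ so that $[-R,R]^d$ contains both supports. Let $n=\lfloor\theta\beta\rfloor$ and $N=n+2l-1$, where $\theta>0$ is small. Expansion in Legendre polynomials on a cube where $\chi\ge\kappa$ gives $|f|_R\le C^N\|f\|_{L_2(\chi\,dx)}$ on $\mathcal P_N$. For $f\in\A(\mathcal P_n^d)$, Lemma~\ref{lem:division} then gives
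\[
|\pi(uf)|=|\pi(\psi\cdot\nabla u)|\le e^{-3\eta\beta}C^N\|f\|_{L_2(\chi\,dx)}.
\]
By Riesz representation, there is $P\in\mathcal P_N$ with $|P|_R\le C^{2N}e^{-3\eta\beta}$ and $\int fP\chi\,dx=\pi(uf)$ for all such $f$. Put $u_\beta=u-P\chi/\pi$. If $\theta$ is small enough, then $\|u_\beta-u\|_\infty\le e^{-\eta\beta}$ and $\pi(|\nabla u_\beta|)\le C$.

The functional $w\mapsto\rho_0(\A w)=-\pi(w\cdot\nabla u_\beta)/\pi(u_\beta)$ is thus a vector measure on $[-R,R]^d$, of total variation at most $C$, which annihilates $\mathcal P_n^d$. Subtract the Taylor polynomial of $w$ and use Cauchy's estimates at radius $C\sqrt n$. For every entire field $w$, we obtain
\begin{equation}\label{eq:entire}
|\pi(w\cdot\nabla u_\beta)|/\pi(u_\beta)\le\varepsilon\sup_{z\in\mathbb C^d}e^{-3|z|^2}|w(z)|,\qquad\varepsilon:=(C/n)^{n/2}.
\end{equation}
In particular $\|b_{\rho_0}\|\le\varepsilon$, so $I_\nu(\rho_0)\le\varepsilon^2/\nu$.

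\textbf{Step 2 (The dissipation stays small).} Differentiating $I_\nu(\rho_t)=\langle b_{\rho_t},(\nu I+(1-\nu)\mathcal C_{\rho_t})^{-1}b_{\rho_t}\rangle$ gives
\[
\frac d{dt}I_\nu(\rho_t)=\int v_t\cdot\nabla\big(2\A v_t-(1-\nu)|v_t|^2\big)\,d\rho_t\le2\rho_t(\A w_t)+C\|v_t\|^3.
\]
Here $w_t=v_t\,\A v_t$, and we used $\A w_t=(\A v_t)^2+v_t\cdot\nabla\A v_t$. By \eqref{eq:entire}, $|\rho_0(\A w_t)|\le C\beta\varepsilon\|v_t\|^2$. Also, $|\nabla\A w_t|\le C\beta^2\|v_t\|^2(1+|x|)^{4l}$, and the moments of $\rho_0$ are bounded uniformly in $\beta$. Let $D(t)=\int_0^t\|v_s\|\,ds$, which bounds $\|\Phi_t-\id\|_\infty$. As long as $D(t)\le1$,
\[
\frac d{dt}I_\nu(\rho_t)\le C\beta^2\big(\varepsilon+D(t)+\|v_t\|\big)\|v_t\|^2.
\]
Suppose that $\nu\ge\varepsilon^{1/5}$, that $t\le\varepsilon^{-1/5}$, and that $I_\nu\le4\varepsilon^2/\nu$ on $[0,t]$. On this interval $\|v_s\|\le2\varepsilon/\nu$, so $D(t)\le2t\varepsilon/\nu\le2\varepsilon^{3/5}$. Therefore
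\[
I_\nu(\rho_t)\le\frac{\varepsilon^2}\nu\Big(1+\frac{C\beta^2(1+t)^2\varepsilon}{\nu^2}\Big)\le\frac{2\varepsilon^2}\nu.
\]
By continuity, these bounds hold for all $t\le\varepsilon^{-1/5}$. Since $\varepsilon=\beta^{-(\theta/2+o(1))\beta}$, the theorem follows with $c_1=\min\{\eta,\theta/11\}$.
\end{proof}

\end{document}
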